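# ON THE LIMITS OF PSEUDOMONOTONE FUNCTIONS IN NONLINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the locally uniform limits of continuous pseudomonotone functions on $\mathbb R^n_+$. For $n\le2$ they are exactly the continuous properly quasimonotone functions, so a condition on three points characterizes them. For $n\ge3$ no condition on a bounded number of points does. When $n$ is part of the input, it is coNP-hard to decide whether prescribed values at the unit vectors are taken by a continuous pseudomonotone function, or by a limit of such functions. Truncated complementarity problems then give two results on the weak axiom of revealed preference. There is a smooth demand function for three goods that satisfies the axiom but has no strongly convex rationalization, even a nontransitive one. It is also coNP-hard, for an unrestricted number of goods, to decide whether finitely many observations extend to a demand function satisfying the axiom.

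## Introduction

A continuous function $F:\mathbb R^n_+\to\mathbb R^n$ defines the *nonlinear complementarity problem*

$$\text{find } x\ge0 \text{ such that } F(x)\ge0 \text{ and } \langle F(x),x\rangle=0. \tag{NCP}$$

Since Karamardian [9], much of its theory has been developed for *pseudomonotone* functions, that is, those satisfying

$$\langle F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge0\qquad\forall x,y\ge0.$$

López [14] obtains existence and stability results by truncating the orthant and replacing $F$ by functions $F^k$ that converge to it locally uniformly. He shows that the copositive, monotone, $c$-homogeneous and $c$-Moré classes are closed under this convergence (Prop. 1.6 there), whereas the class $\mathcal P$ of continuous pseudomonotone functions is not (Ex. 1.7). The pseudomonotone part of his Basic Lemma therefore applies to a larger class, the closure $\overline{\mathcal P}$. Our subject is what this class is.

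This is a question about interpolation: which finite sets of values can a pseudomonotone function take? For monotone functions, pairs of points tell everything. Finite data that are strictly monotone in pairs extend to a continuous monotone function, by Minty's transformation [15] and Kirszbraun's theorem. Linear inequalities give the answer for positive multiples of subgradients of convex functions (Afriat [1]) and of monotone maps (John [8]).

For pseudomonotone functions, pairs are known not to suffice. A further necessary condition is the proper quasimonotonicity of Daniilidis and Hadjisavvas [6] (see also [7]), and a similar obstruction appears in demand theory [2]. The maximal pseudomonotone extensions studied in [3] need not be defined everywhere, so they do not settle the question.

We prove the following.

- For $n\le2$, $\overline{\mathcal P}$ is the class of continuous properly quasimonotone functions (Th. 2.1).
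- For every $m\ge3$, values can be prescribed at $m$ points of $\mathbb R^3_+$ so that any $m-1$ of them are taken by a smooth strictly pseudomonotone function, while no member of $\overline{\mathcal P}$ takes all $m$. Moreover, $\overline{\mathcal P}$ can be described by a condition on boundedly many points if and only if $n\le2$ (Th. 3.3 and Cor. 3.4).
- For $n\ge3$, the positive multiples of monotone functions are not dense in $\mathcal P$ (Th. 3.5).
- With $n$ part of the input, interpolation in $\mathcal P$ and in $\overline{\mathcal P}$ is coNP-hard (Th. 4.1).

The truncations used in [14] are the budget sets of consumer theory, which leads to two applications. Kihlstrom, Mas-Colell and Sonnenschein [12] raised the question whether the weak axiom characterizes the demand of Shafer's nontransitive consumer [18], whose preference is strongly convex. Positive results for weaker notions of convexity are in [13,16], and finite data are treated in [2,8]. Theorem 5.1 gives a negative answer for strong convexity. We know of no earlier counterexample that is defined and smooth for all budgets. Theorem 5.2 shows that testing observations for consistency with a demand function satisfying the weak axiom is coNP-hard. In contrast, Afriat's test for utility maximization takes polynomial time.

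Section 1 contains preliminaries. Section 2 treats the plane, Section 3 higher dimensions, and Section 4 complexity. Section 5 deals with the truncated problems.

We use the following notation: $|\cdot|$ is the Euclidean norm; $e^i$ are the unit vectors; $\mathbf 1=(1,\dots,1)$; $\Delta_n=\{x\ge0:\langle\mathbf 1,x\rangle=1\}$; $F(x)[v]=\langle F(x),v\rangle$; and $\mathcal EF(x;v)=\langle DF(x)v,v\rangle$. Smooth means $C^\infty$. Closures refer to locally uniform convergence, which is convergence in the metric $\mathbb D$ of [14].

## 1. Preliminary facts

A function $F$ on a convex set is said to be:

- *strictly pseudomonotone* if $x\ne y$ and $\langle F(x),y-x\rangle\ge0$ imply $\langle F(y),y-x\rangle>0$;
- *properly quasimonotone* if $\min_i\langle F(x^i),y-x^i\rangle\le0$ whenever $y\in\operatorname{conv}\{x^1,\dots,x^m\}$.

A class of continuous functions is *determined by $k$ points* if it contains every continuous $F$ that agrees, on each set of $k$ points, with some member of the class. The monotone and pseudomonotone classes are determined by two points. By Carathéodory's theorem, the properly quasimonotone class is determined by $n+1$ points.

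Pseudomonotonicity is preserved under multiplication by a positive function. Hence $\lambda F\in\overline{\mathcal P}$ if $F\in\mathcal P$ and $\lambda\ge0$ is continuous. By contraposition, every $F\in\mathcal P$ satisfies

$$\langle F(x),y-x\rangle>0\ \Longrightarrow\ \langle F(y),y-x\rangle>0.\tag{1.1}$$

The following criterion is classical (see [10,12]).

**Lemma 1.1.** *Let $F$ be $C^1$ near a convex set $X$. Suppose that, for all $x\in X$ and all $v\neq0$ parallel to the affine hull of $X$,*

$$F(x)[v]=0\ \Longrightarrow\ \mathcal EF(x;v)>0.\tag{R}$$

*Then $F$ is strictly pseudomonotone on $X$.*

*Proof.* For $v=y-x$, the function $\tau\mapsto F(x+\tau v)[v]$ has positive derivative at each of its zeros in $[0,1]$. If it is nonnegative at $0$, it is therefore positive at $1$. $\square$

On a compact set, (R) persists under $C^1$-small perturbations.

A *balanced tree* is a finite tree with at least one edge, with vertices placed in $\mathbb R^n_+$ so that each vertex other than a leaf is a convex combination of its neighbours with positive weights.

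**Lemma 1.2.** *If $F\in\overline{\mathcal P}$, then every balanced tree has a leaf $q$ whose neighbour $p$ satisfies $\langle F(q),p-q\rangle\le0$. In particular, $F$ is properly quasimonotone.*

*Proof.* The property passes to limits, so let $F\in\mathcal P$. Suppose that it fails, and root the tree at a leaf. We claim that every other vertex $x$, with parent $x^+$, satisfies $\langle F(x),x^+-x\rangle>0$.

This holds at the leaves. If it holds at all children $z$ of $x$, then $\langle F(x),z-x\rangle<0$ by (1.1), and the balance at $x$ gives the claim for $x$. Applying (1.1) to the edge at the root now contradicts the inequality assumed there. For the last assertion, take the tree to be a star. $\square$

We next reduce approximation to interpolation.

**Proposition 1.3.** *Let $F$ be continuous on $\mathbb R^n_+$, and let $S$ be a countable dense subset of $\Omega=\{x>0:F(x)\ne0\}$. If $F$ can be approximated arbitrarily well by members of $\mathcal P$ on each finite subset of $S$, then $F\in\overline{\mathcal P}$.*

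*Proof.* Choose $G^k\in\mathcal P$ converging to $F$ pointwise on $S$. Let $x^k\to x\in\Omega$, and let $z\in S$ satisfy $\langle F(z),x-z\rangle>0$. By (1.1), $\langle G^k(x^k),x^k-z\rangle>0$ for large $k$. Thus $G^k(x^k)\ne0$, and every cluster point $\nu$ of $G^k(x^k)/|G^k(x^k)|$ satisfies $\langle\nu,x-z\rangle\ge0$.

If $\langle F(x),v\rangle>0$ and $\tau>0$ is small, such points $z$ exist arbitrarily close to $x-\tau v$. Hence $\langle \nu,v\rangle\ge0$ for all these $v$, and $\nu=F(x)/|F(x)|$. It follows that $G^k/|G^k|\to F/|F|$ uniformly on compact subsets of $\Omega$.

Fix $R,\delta>0$ and put

$$G=\frac{|F|+\delta}{|G^k|+\gamma}\,G^k\in\mathcal P .$$

For $k$ large and then $\gamma>0$ small, $|G-F|\le3\delta$ on $[\delta,R+\delta]^n$. Indeed, this is automatic where $|F|\le\delta$, and it follows from the uniform convergence where $|F|\ge\delta$. As $\delta\to0$, the functions $G(\cdot+\delta\mathbf 1)\in\mathcal P$ converge to $F$ uniformly on $[0,R]^n$. $\square$

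## 2. The planar case

The special role of dimension two is familiar from Rose's theorem on revealed preference [17]. Here it comes from a lattice property, which lets us use the max–min formula of the Kakutani–Stone approximation theorem.

**Theorem 2.1.** *Let $n\le2$. A continuous function belongs to $\overline{\mathcal P}$ if and only if it is properly quasimonotone.*

*Proof.* Necessity is Lemma 1.2. The case $n=1$ follows from the case $n=2$ by considering $(F(x_1),0)$. So let $F$ be properly quasimonotone on $\mathbb R^2_+$.

*Step 1: strict data.* Choose inductively a dense sequence $x^1,x^2,\dots$ in $\Omega$ with $\langle F(x^i),x^j-x^i\rangle\ne0$ for $i<j$. If this number is positive, then $\langle F(x^j),x^i-x^j\rangle<0$. Otherwise, moving $x^i$ slightly in the direction $F(x^j)$ would make both numbers positive, contradicting proper quasimonotonicity at the midpoint.

Fix $m\ge2$. The Knaster–Kuratowski–Mazurkiewicz lemma gives a point $x^*$ with $\langle F(x^i),x^*-x^i\rangle\le0$ for all $i\le m$. Put $v^i=F(x^i)+\varepsilon(x^i-x^*)$, with $\varepsilon>0$ small. If $x^*$ equals some $x^i$, move $x^*$ afterwards by a sufficiently small amount in the direction $-v^i$. Taking $x^*$ as the origin, we have

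$$\langle v^i,x^i\rangle>0,\qquad \min\{\langle v^i,x^j-x^i\rangle,\langle v^j,x^i-x^j\rangle\}<0\quad(i\ne j).$$

By Proposition 1.3, it suffices to interpolate these data by a continuous pseudomonotone function on $\mathbb R^2$.

*Step 2: two points.* Suppose that $\langle v^j,x^i-x^j\rangle<0$. Choose $0<a<\langle v^i,x^i\rangle$ and $b>\max\{0,a+\langle v^i,x^j-x^i\rangle\}$, and consider

$$\max\{\kappa|x|^2,\ a+\langle v^i,x-x^i\rangle,\ b+\lambda\langle v^j,x-x^j\rangle\}.$$

For $\lambda$ large and $\kappa>0$ small, the three terms are strictly largest near $0$, $x^i$ and $x^j$, respectively. Convolution with a narrow radial kernel gives a smooth convex function $f$. Its gradient is $2\kappa x$ near $0$, and a positive multiple of $v^i$ and $v^j$ at $x^i$ and $x^j$. In particular, $\langle\nabla f(x),x\rangle>0$ for $x\ne0$.

*Step 3: all points.* Let $J$ be the rotation by $\pi/2$. For a continuous real function $h$ on $\mathbb R^2\setminus\{0\}$, put $F_h(x)=x+h(x)Jx$. Pseudomonotonicity of $F_h$ means that

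$$\langle x,y-x\rangle+h(x)\langle Jx,y\rangle\ge0\ \Longrightarrow\ \langle y,y-x\rangle+h(y)\langle Jx,y\rangle\ge0.$$

For fixed $x,y$, this either does not involve $h$, or has the form $h(x)\ge\alpha\Rightarrow h(y)\ge\beta$, or has that form with both inequalities reversed. Each such implication is preserved by pointwise maxima and minima.

Step 2 provides functions $h_{ij}$ such that $F_{h_{ij}}$ is pseudomonotone and has the prescribed directions at $x^i$ and $x^j$. For $h=\max_i\min_{j\ne i}h_{ij}$, the function $F_h$ is then pseudomonotone and has the prescribed direction at every $x^i$.

Multiply $F_h$ by a positive continuous function so that it equals $v^i$ at $x^i$ and tends to $0$ at the origin, and give it the value $0$ there. Pairs containing the origin satisfy the required implication because $\langle F_h(x),x\rangle>0$. $\square$

## 3. Main results in higher dimensions

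Write $x=(u_1,u_2,t)\in\mathbb R^3$ and put

$$F_0(x)=(-u_2,u_1,1),\qquad G_*(x)=(2u_1u_2^2,\,-u_1^2u_2,\,t).$$

Then $\mathcal EF_0=0$ and

$$\langle F_0(x),x'-x\rangle=t'-t+u_1u_2'-u_2u_1'.\tag{3.1}$$

A vector $v$ is *horizontal* at $x$ if $F_0(x)[v]=0$, that is, if $v_3=u_2v_1-u_1v_2$. A segment that is horizontal at one of its points is horizontal at all of them. For horizontal $v$,

$$\mathcal EG_*(x;v)=2u_2^2v_1^2+2u_1u_2v_1v_2-u_1^2v_2^2+v_3^2=3u_2^2v_1^2.\tag{3.2}$$

Monotonicity along horizontal segments is the H-monotonicity of the Heisenberg group (see [4]). It produces pseudomonotone functions as follows.

**Lemma 3.1.** *Let $X'\subset\operatorname{int}X$ be concentric closed balls. Let $G$ be smooth on $\mathbb R^3$, with $\mathcal EG(x;v)>0$ for all $x\in X$ and horizontal $v\ne0$. For every sufficiently small $\varepsilon>0$ there is a smooth $F$ on $\mathbb R^3$ such that:*

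(a) *$F=F_0+\varepsilon G$ on $X'$;*

(b) *$F$ satisfies* (R) *on $\mathbb R^3$, and $\mathcal EF$ is positive definite outside $X$;*

(c) *the third component of $F$ is positive.*

*Proof.* Take a smooth cutoff $\zeta$ with compact support, equal to $1$ near $X$. Take a smooth radial convex function $\rho$ that vanishes on $X'$, has positive definite Hessian outside $X'$, and has bounded gradient.

For $K$ large, $\tilde G=\zeta G+K\nabla\rho$ is bounded and $\mathcal E\tilde G$ is positive definite outside $X$. On $X$ we have $\mathcal E\tilde G\ge\mathcal EG$. Put $F=F_0+\varepsilon\tilde G$. Since $\mathcal EF=\varepsilon\mathcal E\tilde G$, compactness gives (R) on $X$ for small $\varepsilon$. The other assertions are immediate. $\square$

We now fix a tree. For $m\ge3$ let $s^j=(j,j^2)$, $1\le j\le m$, and

$$\Psi(u)=\max_j\big(\langle s^j,u\rangle-\tfrac12|s^j|^2\big).$$

The singular set of $\Psi$ is the Voronoi diagram of the $s^j$. These points are in strictly convex position. No four lie on a circle, since their abscissae would then sum to zero. Hence all cells are unbounded, and the diagram is a tree with $m$ unbounded edges and vertices of degree three.

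Give the edge $e$ between cells $i$ and $j$ the weight $w_e=|s^i-s^j|$, and let $\tau_e$ be its unit tangent. At each vertex the outgoing tangents are pairwise independent and satisfy $\sum w_e\tau_e=0$. As distributions,

$$\operatorname{cof}D^2\Psi:=\begin{pmatrix}\partial_{22}\Psi&-\partial_{12}\Psi\\-\partial_{12}\Psi&\partial_{11}\Psi\end{pmatrix}=\sum_ew_e\,\tau_e\otimes\tau_e\,\mathcal H^1|_e .$$

Cut each unbounded edge at an interior point, and lift the resulting finite tree to a tree $T\subset\mathbb R^3$ with horizontal edges. Let $q^1,\dots,q^m$ be its leaves and $p^i$ the neighbour of $q^i$. Let $c_e$ be $w_e$ divided by the planar length of $e$, and write $c_i$ for its value on the edge at $q^i$. Horizontal lifting of vectors at a point is linear, so

$$\sum_{x'\sim x}c_{xx'}(x'-x)=0\quad\text{at each inner vertex }x.\tag{3.3}$$

Choose balls as in Lemma 3.1 with $T\subset\operatorname{int}X'$. Consider the compact set

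$$Z=\{(x,v):x\in X,\ v\text{ horizontal at }x,\ v_1^2+v_2^2=1\}.$$

For a finite measure $\mu\ge0$ on $Z$, let $S(\mu)$ be the image in the $u$-plane of the matrix measure $(v_1,v_2)\otimes(v_1,v_2)\,\mu$. Let $\mu_T$ be the measure carried by the edges of $T$ and their tangents, with density $w_e$ with respect to planar length. Integration along the edges and (3.3) give

$$\int\mathcal EG\,d\mu_T=\sum_ic_i\langle G(q^i),q^i-p^i\rangle\tag{3.4}$$

for every smooth $G$.

The next lemma is the key step. It uses the Airy–Maxwell lifting of a planar stress. Duality was combined with this lifting, for expansive motions of linkages, in [5].

**Lemma 3.2.** *If $\mu\ge0$ and $\int\mathcal EG\,d\mu=\int\mathcal EG\,d\mu_T$ for all smooth $G$, then $S(\mu)=S(\mu_T)$.*

*Proof.* Testing with $G=(g(u),0)$ shows that the symmetric, compactly supported matrix measure $S(\mu)-S(\mu_T)$ is divergence free. By the Poincaré lemma, it equals $\operatorname{cof}D^2\chi$ for a distribution $\chi$. Outside a large disc $\chi$ is affine, so we may assume that it vanishes there.

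Now $\operatorname{cof}D^2(\Psi+\chi)$ is $S(\mu)$ plus the contribution of the rays that were cut off. It is positive semidefinite, so $\Psi+\chi$ is a convex function. This function agrees with each affine piece of $\Psi$ on a nonempty open set, and therefore majorizes each piece. Thus $\chi$ is continuous and nonnegative.

Testing with $G_*$ and using (3.2), we obtain

$$0=\int3u_2^2\,\partial_{22}\chi=6\int\chi .$$

Hence $\chi=0$. $\square$

**Theorem 3.3.** *For every $m\ge3$ there are disjoint balls $B_1,\dots,B_m\subset\mathbb R^3_+$, points $x^i\in B_i$, and a smooth function $F$ such that:*

(a) *no member of $\overline{\mathcal P}$ agrees with $F$ at all of $x^1,\dots,x^m$;*

(b) *for each $j$, a smooth strictly pseudomonotone function agrees with $F$ at all $x^i$, $i\ne j$;*

(c) *for each $j$, a member of $\overline{\mathcal P}$ agrees with $F$ outside $B_j$.*

*Proof.* We work in $\mathbb R^3$, and translate at the end so that $X\subset\mathbb R^3_+$.

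*Step 1: separation.* Let $W$ be the vector space of tuples $(y^1,\dots,y^m,G_1,\dots,G_m)$, where $y^i\in\mathbb R^3$, the $G_j$ are smooth, and $G_j(q^i)=y^i$ for $i\ne j$. We claim that some tuple satisfies

$$\mathcal EG_j>0\ \text{ on } Z\ \text{ for all }j,\qquad V:=\sum_ic_i\langle y^i,q^i-p^i\rangle<0.\tag{3.5}$$

Suppose not. Then the image of $W$ under the linear map $(\mathcal EG_1,\dots,\mathcal EG_m,-V)$ misses the open positive cone of $C(Z)^m\times\mathbb R$. Separation gives measures $\mu_j\ge0$ and a number $\alpha\ge0$, not all zero, with

$$\sum_j\int\mathcal EG_j\,d\mu_j=\alpha V\quad\text{on }W.$$

Taking every $G_j$ to be the identity shows that $\alpha>0$, say $\alpha=1$. Taking all $G_j$ equal, (3.4) and Lemma 3.2 give $\sum_jS(\mu_j)=S(\mu_T)$. The summands are positive semidefinite and $S(\mu_T)$ has rank-one density. Therefore $S(\mu_j)=f_jS(\mu_T)$, with $f_j\ge0$ and $\sum_jf_j=1$.

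Fix $j$. Take all $y^i=0$, take $G_i=0$ for $i\ne j$, and take $G_j=(g(u),0)$, where $g$ vanishes at the projections of the leaves other than $q^j$. This shows that $f_jS(\mu_T)$ is divergence free away from those leaves. Hence $f_j$ is constant on each edge and vanishes on the edge at $q^j$. Also $\sum f_j|_e\,w_e\tau_e=0$ at every inner vertex, which forces the three values of $f_j$ there to coincide.

Since $T$ is connected, $f_j=0$. This holds for every $j$, contradicting $\sum_j f_j=1$. So (3.5) holds for some tuple, which we fix.

*Step 2: the function.* Put $L_i(x)=y^i+x-q^i$. Near $q^i$, for $i\ne j$, replace $G_j$ by $G_j+\zeta(L_i-G_j)$. Here $\zeta$ is a logarithmic cutoff, equal to $1$ near $q^i$, with $0\le\zeta\le1$ and $|\nabla\zeta(x)|\le\gamma/|x-q^i|$. On $Z$, the new value of $\mathcal EG_j$ is

$$(1-\zeta)\mathcal EG_j+\zeta|v|^2+O(\gamma),$$

which is positive for small $\gamma$. We may thus assume that $G_j=L_i$ on $B_i$ for all $j\ne i$, where the $B_i\subset X'$ are disjoint balls centred at the $q^i$.

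For small $\varepsilon$, Lemmas 3.1 and 1.1 give smooth strictly pseudomonotone functions $F_j$ equal to $F_0+\varepsilon G_j$ on $X'$. Let $\zeta_i\ge0$ be smooth, supported in $B_i$ and equal to $1$ near $q^i$. Set

$$F=\sum_i\zeta_i\,(F_0+\varepsilon L_i).$$

Outside $B_j$, this equals $\big(\sum_{i\ne j}\zeta_i\big)F_j\in\overline{\mathcal P}$, which proves (c).

*Step 3: the obstruction.* The range of the weighted Laplacian of a connected graph consists of the vectors with sum zero. Hence there is a function $a$ on the vertices of $T$ with $\sum_{x'\sim x}c_{xx'}(a(x')-a(x))=0$ at the inner vertices and

$$c_i\big(a(p^i)-a(q^i)\big)=c_i\langle y^i,q^i-p^i\rangle-V/m .$$

Move each vertex $x$ to $x_\varepsilon=x+\varepsilon a(x)e^3$. By (3.3), the new tree is balanced. By (3.1),

$$c_i\langle F(q^i_\varepsilon),p^i_\varepsilon-q^i_\varepsilon\rangle=-\varepsilon V/m+O(\varepsilon^2)>0$$

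for all $i$, if $\varepsilon$ is small. Put $x^i=q^i_\varepsilon$. Then (a) follows from Lemma 1.2, and (b) holds with the functions $F_j$. $\square$

**Corollary 3.4.** *The class $\overline{\mathcal P}$ is determined by $k$ points for some $k$ if and only if $n\le2$. For $n\ge3$ it is strictly smaller than the class of continuous properly quasimonotone functions.*

*Proof.* For $n\le2$ use Theorem 2.1. For $n=3$ take $m>k$ in Theorem 3.3: any $k$ points miss some $B_j$. For $n>3$ use $(F(x_1,x_2,x_3),0,\dots,0)$. The last assertion follows because proper quasimonotonicity is determined by $n+1$ points. $\square$

The function $G_*$ also gives an explicit configuration that no monotone function admits.

**Theorem 3.5.** *There are a smooth function $F$ with properties* (b) *and* (c) *of Lemma 3.1, and points $a\in\,]a^1,a^2[$ and $b\in\,]b^1,b^2[$ on two nondegenerate segments, such that*

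$$\langle F(a^i),b-a^i\rangle>0,\qquad\langle F(b^i),a-b^i\rangle>0\qquad(i=1,2).\tag{3.6}$$

*Consequently, for $n\ge3$ the positive multiples of monotone functions are not dense in $\mathcal P$.*

*Proof.* Use the weights $\alpha_1=\frac14$, $\alpha_2=\frac34$ and the planar points

$$a^1=(3,4),\quad a^2=(-5,0),\quad b^1=(-3,4),\quad b^2=(5,0).$$

Their weighted means are $a=(-3,1)$ and $b=(3,1)$. Lift $[a,b]$ horizontally. Lift the $a^i$ to the horizontal plane at $b$, and the $b^i$ to the horizontal plane at $a$. The lifted $a$ and $b$ are still the weighted means.

By (3.2), a horizontal segment $[x,x']$ satisfies

$$s(x,x'):=\langle G_*(x)-G_*(x'),x-x'\rangle=(u_1-u_1')^2(u_2^2+u_2u_2'+u_2'^2).$$

For a function $G$, put $g_i=\langle G(a^i),b-a^i\rangle$ and $h_i=\langle G(b^i),a-b^i\rangle$, with weighted means $\bar g$ and $\bar h$. For $G=G_*$,

$$\bar g+\bar h=s(a,b)-\sum_i\alpha_is(a^i,b)-\sum_i\alpha_is(b^i,a)=108-48-48>0.$$

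Take $G(x)=G_*(x)+\delta x$, with $\delta>0$ so small that $\bar g+\bar h$ remains positive. Apply Lemma 3.1 with all six points in $\operatorname{int}X'$.

Raise $a^i$ by $\varepsilon(g_i-\bar g/2)$ and $b^i$ by $\varepsilon(h_i-\bar h/2)$ in the $t$-direction. The means $a$ and $b$ rise by $\varepsilon\bar g/2$ and $\varepsilon\bar h/2$. By (3.1), each expression in (3.6) is now $\varepsilon(\bar g+\bar h)/2+O(\varepsilon^2)$, which is positive for small $\varepsilon$.

Condition (3.6) is open and invariant under positive rescaling. It implies

$$\sum_{i,j}\alpha_i\alpha_j\langle F(a^i)-F(b^j),a^i-b^j\rangle<0,$$

so no monotone function satisfies it. Translating into the orthant, and adding zero components if $n>3$, gives the last assertion. $\square$

## 4. Complexity of interpolation

**Theorem 4.1.** *Given $n$ and a rational $n\times n$ matrix $A$, it is coNP-hard to decide whether some $F\in\mathcal P$ satisfies $F(e^i)=Ae^i$ for all $i$. The same holds for every class of properly quasimonotone functions that contains the members of $\mathcal P$ homogeneous of degree one, and in particular for $\overline{\mathcal P}$.*

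Thus, unless $\mathrm{NP}=\mathrm{coNP}$, interpolability is not equivalent to the solvability of any system of linear inequalities computable in polynomial time.

We first build a model on $\Delta_k$, where $k\ge3$ and indices are taken modulo $k$. Put

$$\omega_s(y)[z]=y_sz_{s+1}-y_{s+1}z_s,\qquad\omega=\sum_s\omega_s,$$

$$M=2400k^7,\qquad\eta=\frac1{e^M-1},\qquad\delta=\frac1{4k^2}.$$

Note that $\mathcal E\omega_s=0$. We omit the arguments $y,z$ when they are clear.

**Lemma 4.2.** *There is a smooth function $H$ near $\Delta_k$ such that, for $y\in\Delta_k$ and $z\in\mathbb R^k$:*

(a) *$H(e^s)[e^t-e^s]=h_{t-s}-2\delta(k-1)$ for $t\ne s$, where $h_1=k/2$, $h_{-1}=1-k/2$, and the other $h_r$ are zero;*

(b) *$|H(y)[z]|\le\eta^{-3}|z|$ and $\mathcal EH(y;z)\ge-\eta^{-3}|z|^2$;*

(c) *if $\min_sy_s\le\eta$, then $\mathcal EH(y;z)\ge\eta|z|^2-\eta^{-3}\omega(y)[z]^2$.*

*Proof.* Let $l(\tau)=M^{-1}\log\frac{1+\eta}{\tau+\eta}$. Then $l(0)=1$, $l(1)=0$ and $l''=M(l')^2$. Define

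$$\Lambda=\sum_sl(y_s),\qquad\rho_s=\frac{l(y_s)}{\Lambda},\qquad\mu_s=\sum_r[s-r]\,\rho_r,\qquad w=1-|y|^2,$$

where $[\,\cdot\,]\in\{0,\dots,k-1\}$ is the residue modulo $k$. Thus $\mu_s-\mu_{s-1}=1-k\rho_s$. Set

$$H=\sum_s\mu_s\omega_s+\delta\,(w\nabla\Lambda-\Lambda\nabla w).$$

Let a dot denote differentiation in the direction $z$, and put $\xi_s=l'(y_s)z_s$. Then

$$\mathcal EH=\sum_s\dot\mu_s\omega_s+\delta Mw|\xi|^2+2\delta\Lambda|z|^2.\tag{4.1}$$

We also have $|\xi|\le|z|/(M\eta)$ and $\sum_r|\dot\rho_r|\le2\sqrt k\,|\xi|/\Lambda$, so that

$$|\dot\mu_s|\le2k^{3/2}|\xi|/\Lambda,\qquad|\dot\mu_t-\dot\mu_s|\le2k^{3/2}|\xi|/\Lambda.\tag{4.2}$$

(a): At $e^s$ we have $w=0$, $\Lambda=k-1$, $\mu_s=k/2$ and $\mu_{s-1}=k/2-1$.

(b): Use (4.1), (4.2) and the bounds $1/(2M)\le l(1/3)\le\Lambda\le k$, $\ \sum_s|\omega_s|\le2|z|$ and $\eta^{-1}\ge M$.

(c): Now $\Lambda\ge l(\eta)\ge\frac12$. Choose $s$ with $y_s$ maximal. Then $y_s\ge1/k$ and $1-y_s\le w$. Hence $l(y_s)\le w$ and $|\xi_s|\le k|z|/M$, which give

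$$|\dot\rho_s|\le2k|z|/M+4\sqrt k\,w|\xi| .$$

Write

$$\sum_t\dot\mu_t\omega_t=\dot\mu_s\omega+k\dot\rho_s\omega_{s-1}+\sum_{t\ne s-1,s}(\dot\mu_t-\dot\mu_s)\omega_t .$$

We have $|\omega_{s-1}|\le|z|$ and $\sum_{t\ne s-1,s}|\omega_t|\le2w|z|$. So the last two terms together have absolute value at most

$$\frac{2k^2}M|z|^2+12k^{3/2}w|\xi||z|\ \le\ \delta Mw|\xi|^2+\frac{146k^5}M|z|^2\ \le\ \delta Mw|\xi|^2+\frac\delta4|z|^2 .$$

For the first term,

$$|\dot\mu_s\omega|\le\frac{|z||\omega|}{\eta}\le\frac\delta4|z|^2+\frac{\omega^2}{\delta\eta^2}.$$

By (4.1), $\mathcal EH\ge\frac\delta2|z|^2-\omega^2/(\delta\eta^2)$. Since $\eta\le\delta/2$, this proves (c). $\square$

*Proof of Theorem 4.1.* Consider a graph on $\{1,\dots,n\}$, partitioned into $k\ge3$ nonempty independent sets $V_s$. It is NP-complete to decide whether it has a clique of size $k$, because Karp's reduction from satisfiability [11] produces such graphs. Let $N$ be the set of ordered pairs of distinct nonadjacent vertices.

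*Step 1: a penalty.* For $x\in\Delta_n$ put

$$\theta=\sum_{(i,j)\in N}x_i^2x_j^2,\qquad P(x)[v]=5\sum_{(i,j)\in N}(2x_ix_j-x_j^2)v_i+\theta\langle x,v\rangle,$$

and let $a=\sum_Nx_jv_i^2$. The derivative of $\theta$ in the direction $v$ satisfies $|\dot\theta|\le4\sqrt{\theta a}$. Since $N$ is symmetric,

$$\mathcal EP=10a+\theta|v|^2+\dot\theta\langle x,v\rangle\ \ge\ 2a+\tfrac12\theta|v|^2.\tag{4.3}$$

Also $|P[v]|\le10\sqrt{na}+\sqrt\theta\,|v|$, whence

$$P[v]^2\le100n\,\mathcal EP.\tag{4.4}$$

Finally, $P(e^i)[e^j-e^i]$ is $-5$ if $(i,j)\in N$, and $0$ otherwise.

*Step 2: the data.* Put $y_s=\sum_{i\in V_s}x_i$ and $z_s=\sum_{i\in V_s}v_i$, so that $|z|^2\le n|v|^2$. Let $\varepsilon=4^{-7M}/(400n^5)$, which is at most $\eta^7/(400n^5)$. Define

$$G(x)[v]=\omega(y)[z]+\varepsilon H(y)[z]+P(x)[v]+\varepsilon^2\langle x,v\rangle,\qquad A_{ji}=G(e^i)[e^j-e^i].$$

By Lemma 4.2(a), $A$ is rational and computable in polynomial time, and $|A_{ji}|\le7$.

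*Step 3: there is a clique $C$ of size $k$.* The submatrix of $A$ on $C$ is circulant. All its row and column sums equal

$$\varepsilon\big(1-2\delta(k-1)^2\big)-\varepsilon^2(k-1)>0.\tag{4.5}$$

Let $b$ be the barycentre of the $e^i$, $i\in C$. Since $A$ has zero diagonal, $\langle Ae^i,b-e^i\rangle>0$ for all $i\in C$. No properly quasimonotone function takes these values.

*Step 4: there is no such clique.* We claim that

$$\mathcal EG(x;v)+G(x)[v]^2>0\qquad\forall x\in\Delta_n,\ v\ne0.\tag{4.6}$$

Suppose first that $\min_sy_s>\eta$. Each $V_s$ contains a vertex with $x_i\ge\eta/n$, and two of these vertices are nonadjacent. Hence $\theta\ge2(\eta/n)^4$. By (4.3) and Lemma 4.2(b),

$$\mathcal EG\ge\big((\eta/n)^4-\varepsilon n\eta^{-3}\big)|v|^2>0.$$

Suppose now that $\min_sy_s\le\eta$. By Lemma 4.2(c),

$$\mathcal EG+G[v]^2\ge G[v]^2+\varepsilon\eta|z|^2+\mathcal EP+\varepsilon^2|v|^2-\varepsilon\eta^{-3}\omega^2 .$$

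By the definition of $G$, Lemma 4.2(b) and (4.4),

$$\omega^2\le4\big(G[v]^2+\varepsilon^2\eta^{-6}|z|^2+100n\,\mathcal EP+\varepsilon^4|v|^2\big).$$

After substitution, each of $G[v]^2$, $|z|^2$, $\mathcal EP$ and $|v|^2$ has a positive coefficient, by the choice of $\varepsilon$. This proves (4.6).

By Lemma 1.1, $G$ is pseudomonotone on $\Delta_n$. For $r\ge0$ and $x\in\Delta_n$ set

$$F(rx)=r\big(G(x)-\langle G(x),x\rangle\mathbf 1\big).$$

Then $\langle F(rx),r'x'-rx\rangle=rr'\,G(x)[x'-x]$. Hence $F\in\mathcal P$. It is homogeneous of degree one, and $F(e^i)=Ae^i$. $\square$

## 5. Truncated problems and the weak axiom

For $d>0$ and $\sigma>0$, let $D(d,\sigma)=\{x\ge0:\langle d,x\rangle\le\sigma\}$. The truncated problem of [14] is

$$\text{find }x\in D(d,\sigma):\quad\langle F(x),y-x\rangle\ge0\quad\forall y\in D(d,\sigma).\tag{5.1}$$

A *demand function* assigns to every $(d,\sigma)$ a point $x(d,\sigma)\ge0$ with $\langle d,x(d,\sigma)\rangle=\sigma$. It satisfies the *weak axiom* if $x(d,\sigma)=x(d',\sigma')$ whenever both points lie in $D(d,\sigma)\cap D(d',\sigma')$.

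Let $F$ be continuous and strictly pseudomonotone, with $\langle F,\mathbf 1\rangle<0$. Problem (5.1) has a solution by the Hartman–Stampacchia theorem. Strict pseudomonotonicity gives uniqueness and the weak axiom, and uniqueness gives continuity in $(d,\sigma)$. The condition $\langle F,\mathbf 1\rangle<0$ forces $\langle d,x\rangle=\sigma$. So (5.1) defines a continuous demand function satisfying the weak axiom.

A relation $\succeq$ on $\mathbb R^n_+$ *rationalizes* a demand function if $x(d,\sigma)\succeq y$ for all $y\in D(d,\sigma)$. It is *strongly convex* if, whenever $x^1\succeq y$, $x^2\succeq y$ and $x^1\ne x^2$, every $x\in\,]x^1,x^2[$ satisfies $x\succeq y$ and not $y\succeq x$. We assume neither transitivity, completeness nor continuity.

**Theorem 5.1.** *For $n=3$ there is a smooth, strictly positive demand function that satisfies the weak axiom and is not rationalized by any strongly convex relation.*

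*Proof.* Take $F$ and the ball $X$ from Theorem 3.5. Let $L$ be a nonsingular matrix whose columns are close to $-e^3$ and sum to $-3e^3$. Replace $F$ by $L^\top F(L\,\cdot+x^0)$, choosing $x^0$ so that $X$ lies in the open orthant of the new coordinates. Conditions (R) and (3.6) are preserved. In addition, $\langle F,\mathbf 1\rangle<0$ everywhere, and $F<0$ at the points $a^i$ and $b^i$.

For $x>0$ put

$$\tilde F(x)=F(x)-\kappa\,(1/x_1,1/x_2,1/x_3).$$

For small $\kappa>0$, all these properties persist. For (R), use compactness on $X$ and positive definiteness outside $X$.

Fix $(d,\sigma)$ and solve the variational inequality for $\tilde F$ on $\{x\ge\tau\mathbf 1:\langle d,x\rangle=\sigma\}$. For small $\tau>0$, no coordinate of the solution equals $\tau$. Indeed, if $x_i=\tau$ and $d_jx_j\ge\sigma/3$, then $\tilde F(x)[e^i/d_i-e^j/d_j]<0$ in a feasible direction. Hence

$$\tilde F(x)+\lambda d=0,\qquad\langle d,x\rangle=\sigma,$$

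and $\lambda>0$ because $\langle\tilde F,\mathbf 1\rangle<0$. As above, strict pseudomonotonicity gives uniqueness and the weak axiom. By (R), the Jacobian of this system in $(x,\lambda)$ is nonsingular, so $x(d,\sigma)$ is smooth.

The point $a^i$ is demanded at $d=-\tilde F(a^i)$, $\sigma=\langle d,a^i\rangle$. By (3.6), this budget contains $b$. A rationalizing relation therefore satisfies $a^1\succeq b$ and $a^2\succeq b$, and likewise $b^1\succeq a$ and $b^2\succeq a$. Strong convexity applied to the first pair excludes $b\succeq a$. Applied to the second pair, it gives $b\succeq a$, a contradiction. $\square$

**Theorem 5.2.** *Given $n$ and finitely many rational observations $(d^i,\sigma_i,x^i)$, it is coNP-hard to decide whether a demand function satisfying the weak axiom has $x(d^i,\sigma_i)=x^i$ for all $i$. This holds whether or not continuity is required.*

*Proof.* With $A$ and $G$ as in the proof of Theorem 4.1, take

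$$d^i_j=15-A_{ji}+\frac1n\sum_rA_{ri}>0,\qquad\sigma_i=d^i_i,\qquad x^i=e^i.$$

Then $\langle d^i,e^j\rangle-\sigma_i=-A_{ji}$.

Suppose that there is a clique $C$ of size $k$. Put $d=\sum_{i\in C}d^i$ and $\sigma=\sum_{i\in C}\sigma_i$. By (4.5), $\langle d,e^j\rangle<\sigma$ for every $j\in C$. Any point $x(d,\sigma)$ lies in $D(d^i,\sigma_i)$ for some $i\in C$. The weak axiom would force $x(d,\sigma)=e^i$, contradicting $\langle d,x(d,\sigma)\rangle=\sigma$.

Suppose that there is no such clique. On $\mathbb R^n$ use the affine coordinates

$$s=15\,(\langle\mathbf 1,x\rangle-1),\qquad u=x-\tfrac1n(\langle\mathbf 1,x\rangle-1)\mathbf 1,$$

and let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. For small $\kappa>0$, the function

$$\tilde G(u)=\frac{G(u)-2\kappa u}{1-\kappa|u|^2}$$

satisfies (4.6) on a neighbourhood $U$ of $\Delta_n$. Define

$$g=2-\exp(-s)-\kappa|u|^2-K\sum_j\min\{u_j,0\}^4,$$

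with $K$ so large that $g\ge0$ implies $u\in U$. The Hessian of $g$ is negative definite. Set

$$F=\begin{cases}g\,\Pi\tilde G(u)-\nabla g&\text{where } g>0,\\ -\nabla g&\text{where } g\le0.\end{cases}$$

This function is continuous, $\langle F,\mathbf 1\rangle<0$, and $F(e^i)=-d^i$.

To see that $F$ is strictly pseudomonotone, consider $\varphi=F[v]$ along a line with direction $v\ne0$. As in Lemma 1.1, it suffices to show that $\varphi'>0$ at each zero of $\varphi$.

- If $g<0$ at the zero, then $\varphi'=-g''>0$.
- If $g=0$, then also $g'=0$. By concavity $g\le0$ on the whole line, and again $\varphi'=-g''>0$.
- If $g>0$, then $g'/g=\tilde G(u)[\Pi v]$, and
$$\varphi'/g=\mathcal E\tilde G(u;\Pi v)+\tilde G(u)[\Pi v]^2-g''/g>0.$$

Hence (5.1) defines a continuous demand function satisfying the weak axiom. It reproduces the observations because $F(e^i)=-d^i$. $\square$

**Remark 5.3.** For $n\ge3$ we do not know whether the tree inequalities of Lemma 1.2 characterize $\overline{\mathcal P}$. Theorems 4.1 and 5.2 give lower bounds only, and they say nothing about fixed $n$.

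## References

[1] S.N. Afriat, The construction of utility functions from expenditure data. *Internat. Econom. Rev.* **8** (1967) 67–77.

[2] V.H. Aguiar, P. Hjertstrand and R. Serrano, *A rationalization of the weak axiom of revealed preference*. Preprint (2020).

[3] O. Bueno and J. Cotrina, *The pseudomonotone polar for multivalued operators*. arXiv:1611.02327 (2016).

[4] A. Calogero and R. Pini, *On Minty's theorem in the Heisenberg group*. arXiv:1310.2397 (2013).

[5] R. Connelly, E.D. Demaine and G. Rote, Straightening polygonal arcs and convexifying polygonal cycles. *Discrete Comput. Geom.* **30** (2003) 205–239.

[6] A. Daniilidis and N. Hadjisavvas, Characterization of nonsmooth semistrictly quasiconvex and strictly quasiconvex functions. *J. Optim. Theory Appl.* **102** (1999) 525–536.

[7] R. John, A note on Minty variational inequalities and generalized monotonicity, in *Generalized Convexity and Generalized Monotonicity*. Springer, Berlin (2001) 240–246.

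[8] R. John, The concave nontransitive consumer. *J. Global Optim.* **20** (2001) 297–308.

[9] S. Karamardian, Complementarity problems over cones with monotone and pseudomonotone maps. *J. Optim. Theory Appl.* **18** (1976) 445–454.

[10] S. Karamardian, S. Schaible and J.P. Crouzeix, Characterizations of generalized monotone maps. *J. Optim. Theory Appl.* **76** (1993) 399–413.

[11] R.M. Karp, Reducibility among combinatorial problems, in *Complexity of Computer Computations*. Plenum, New York (1972) 85–103.

[12] R. Kihlstrom, A. Mas-Colell and H. Sonnenschein, The demand theory of the weak axiom of revealed preference. *Econometrica* **44** (1976) 971–978.

[13] T. Kim and M.K. Richter, Nontransitive-nontotal consumer theory. *J. Econom. Theory* **38** (1986) 324–363.

[14] R. López, Some new existence, sensitivity and stability results for the nonlinear complementarity problem. *ESAIM: COCV* **14** (2008) 744–758.

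[15] G.J. Minty, Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** (1962) 341–346.

[16] J.K.-H. Quah, Weak axiomatic demand theory. *Econom. Theory* **29** (2006) 677–699.

[17] H. Rose, Consistency of preference: the two-commodity case. *Rev. Econom. Stud.* **25** (1958) 124–125.

[18] W.J. Shafer, The nontransitive consumer. *Econometrica* **42** (1974) 913–919.
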